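\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{How Many Hops? The Minimum Age of Information\\ in Reliable Multicast Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many hops a multicast tree should have when its $N$ end nodes must stay fresh and may miss at most a fraction $\varepsilon$ of the updates. Link delays are i.i.d.~shifted exponential with rate $\lambda$, shift $c$ and mean $m$, and each node sends one uncoded update at a time. We show that, as $N\to\infty$ and $\varepsilon\to0$, the minimum average age over all trees and all causal policies is
\[
\frac c2+\min\left\{m+\frac{\ln(1/\varepsilon)}{2\lambda},\ \sqrt{\frac{2m\ln N}{\lambda}}+\frac{\gamma}{2\lambda}\right\}+o(1),
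\]
where $\gamma$ is Euler's constant. A single hop with earliest $k$ stopping attains the first branch. A lossless tree with $\Theta(\sqrt{\ln N})$ hops, whose relays suspend and resume transmissions, attains the second. Thus, relays reduce the age of lossless multicast from order $\ln N$ to order $\sqrt{\ln N}$. Requiring in-order transmission adds $\Theta((\ln N)^{1/4})$, and storage for one update per relay suffices to achieve this. For the wait-for-all scheme in which busy relays drop arrivals, the best tree adds a term of order $(\ln N)^{1/4}\sqrt{\ln\ln N}$, whose constant we determine. Under that scheme, trees with the same fan-out in every hop asymptotically lose a factor of at least $\sqrt2$.
\end{abstract}

\section{Introduction}
Many status update systems need their data to be both recent and nearly complete. A replica of a database, a log of sensor alarms and a map maintained through incremental changes all suffer when an update is late, and also when one is missing. Recency is measured by the age of information \cite{Kaul12}, which is the time since the generation of the newest update held by a receiver.

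The age of multicast to $N$ receivers is studied in \cite{Zhong17} for a single hop with shifted exponential link delays. If the source waits for all receivers, the age grows as $\ln N$. If it moves on after the earliest $k=\alpha N$ acknowledgments, with $\alpha<1$ fixed, the age stays bounded. References \cite{Zhong18} and \cite{Buyukates19b} treat prioritized receivers and multiple update streams. Reference \cite{Buyukates19}, which is our starting point, considers an $L$-hop tree with $N=n^L$ end nodes and relays that drop arrivals while busy. For fixed $L$, it gives an age bound that does not grow with $n$ under earliest $k$ stopping. In both \cite{Zhong17} and \cite{Buyukates19}, bounded age comes with the loss of a constant fraction of the updates.

Other multihop studies also take the network as given. Reference \cite{Bedewy19} establishes optimality properties of last-generated first-served (LGFS) scheduling when links are scheduled separately. References \cite{Yates18}, \cite{Kaswan23} and \cite{Sinha24} analyze preemptive servers, renewal-driven caches and bufferless queues in tandem, respectively.

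Since one hop already serves any number of receivers with bounded age, and every further hop adds delay, it is natural to ask what the relays are good for. We therefore fix $N$ and a tolerated loss $\varepsilon$, and optimize the tree together with the policy. To our knowledge, this problem has not been considered before. The underlying trade-off is simple. A node needs time about $(\ln n)/\lambda$ to reach all of $n$ children, and this limits the update rate. A deeper tree has smaller fan-outs and can be updated more often, but its paths are longer.

We obtain three results, all for i.i.d.~shifted exponential delays and uncoded updates. First, we find the minimum age up to $o(1)$ as $N\to\infty$ and $\varepsilon\to0$ (Theorem~\ref{thm:main}). The optimal depth jumps from one to order $\sqrt{\ln N}$ as $\varepsilon$ decreases, and combining relays with earliest $k$ stopping gains only $o(1)$ in this limit. Second, we find the order of the penalty for in-order transmission (Theorem~\ref{thm:order}). Third, we optimize the tree for the protocol of \cite{Buyukates19} with every node waiting for all of its children (Theorem~\ref{thm:block}). A tree whose fan-outs shrink with depth is optimal to second order, whereas the regular tree is not optimal even to first order.

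Several ingredients come from earlier work. The logarithmic throughput loss caused by waiting for all receivers appears in \cite{Chaintreau02}. Reference \cite{Baccelli05} shows that relay trees with bounded fan-out and back-pressure avoid this loss, and we borrow its last-passage representation. Square-root fluctuations in long series of queues are studied in \cite{Glynn91}, and the throughput of long lines of loss servers in \cite{Momcilovic11}. These works do not consider age. Coding across updates changes the cost of reliable multicast \cite{Ghaderi08} and is outside our model.

\section{System Model and Age Metric}
A network is a finite rooted tree. The root is the source, the $N\ge2$ leaves are the end nodes, and the other nodes are relays. The number of relays and the fan-outs are unrestricted. The source generates updates at times $0\le g_1\le g_2\le\cdots$ of its choice. The number generated by time $t$ is $G(t)$, and we assume $E[G(t)]<\infty$.

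At any time, a node may transmit one of the updates it holds, to all of its children at once. Node $v$ receives update $j$ when it has listened to its parent transmit $j$ for a total time $X_{v,j}$. Nodes always listen unless stated otherwise. The $X_{v,j}$ are i.i.d.~copies of $X$, which is $c\ge0$ plus an exponential random variable with rate $\lambda$. We write $\sigma=1/\lambda$ and $m=c+\sigma$. A causal policy decides when to generate, transmit and listen, using the observed past of the whole network and independent randomness.

Let $u_i(t)$ be the largest time-stamp held by end node $i$ at time $t$, with $u_i(0)=0$. With $\Delta_i(t)=t-u_i(t)$, the average ages of node $i$ and of the network are
\begin{align}
\Delta_i=\limsup_{t\to\infty}\frac1t E\int_0^t\Delta_i(x)\,dx,\qquad \Delta=\frac1N\sum_{i=1}^N\Delta_i .
\end{align}
Let $C_i(t)$ count the updates received by node $i$ by time $t$. A policy has \emph{loss at most} $\varepsilon\in[0,1)$ if $\liminf_t E[C_i(t)]/E[G(t)]\ge1-\varepsilon$ for every $i$. It is \emph{lossless} if this holds with $\varepsilon=0$. We denote by $\Delta^*(N,\varepsilon)$ the infimum of $\Delta$ over all trees and all causal policies with loss at most $\varepsilon$. Our upper bounds hold for every end node, so the three theorems also hold for the metric $\max_i\Delta_i$.

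The parameters $\lambda$ and $c$ are fixed, and implied constants may depend on them. We write $x\wedge y=\min\{x,y\}$ and
\begin{align}
A=\sqrt{\frac{2m\ln N}{\lambda}},\qquad L_0=\frac{A}{2m},\qquad\text{so that}\qquad mL+\frac{\ln N}{2\lambda L}=A+\frac{m(L-L_0)^2}{L}. \label{eq:amgm}
\end{align}

The function $H(x)=\sum_{k\ge1}\left(\frac1k-\frac1{k+x}\right)$ extends the harmonic numbers to $x\ge0$. It is continuous, increasing and concave, with $H(0)=0$ and $H(x)-\ln x\downarrow\gamma$ as $x\to\infty$. The maximum $W$ of $n$ link delays is distributed as $c$ plus independent exponentials with rates $\lambda,2\lambda,\dots,n\lambda$. Hence, for every $n$,
\begin{align}
E[W]=h(n):=c+\sigma H(n),\qquad Var[W]\le2\sigma^2,\qquad E\big[e^{\theta(W-h(n))}\big]\le e^{2\theta^2\sigma^2}\ \text{ for }|\theta|\le\lambda/2. \label{eq:W}
\end{align}

\section{Building Block: Bounds Along a Single Path}
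Fix an end node $i$, and let $v_0,\dots,v_L$ be the path from the source to it. The transmitter of hop $\ell$ is $v_{\ell-1}$. We denote its fan-out by $n_\ell$, and put $h_\ell=h(n_\ell)$ and $\bar h=\frac1L\sum_\ell h_\ell$. For update $j$, let $X_{\ell,j}=X_{v_\ell,j}$ and $S_j=\sum_\ell X_{\ell,j}$, and let $W_{\ell,j}$ be the largest delay among the children of $v_{\ell-1}$. A sum of $k$ independent copies of $X$ is denoted by $\Gamma_k$.

Let $a_\ell(s)$ be the first time at which $v_\ell$ holds an update generated after time $s$. Since $\Delta_i(x)$ is the length of the set $\{s\in[0,x]:a_L(s)>x\}$,
\begin{align}
\int_0^t\Delta_i(x)\,dx=\int_0^t\big(a_L(s)\wedge t-s\big)\,ds. \label{eq:area}
\end{align}
For a horizon $t$, put $g_0=0$ and $Y_j=g_j\wedge t-g_{j-1}$ for $1\le j\le G(t)+1$. These intervals sum to $t$. Below, $\infty-\infty$ is read as $\infty$.

\begin{lemma}\label{lem:path}
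Fix $s$ and hops $p\le r$. Let $b$ be a stopping time before which $v_{p-1}$ has transmitted no update generated after $s$. Under any causal policy, $a_r(s)-b$ is stochastically at least $\Gamma_{r-p+1}$. Moreover,
\begin{align}
\Delta_i\ge mL+\limsup_{t\to\infty}\frac1{2t}E\sum_jY_j^2. \label{eq:path}
\end{align}
\end{lemma}
\begin{Proof}
No update generated after $s$ can cross hop $p$ before $b+c$. Afterwards such crossings have intensity at most $\lambda$, because only one update is transmitted at a time. Given the past at $b$, the time $a_p(s)-b$ is therefore stochastically at least $X$. Repeating this from $a_p(s),a_{p+1}(s),\dots$ proves the first claim. By (\ref{eq:area}), for every $K>0$,
\[
\int_0^{t+K}\Delta_i(x)\,dx\ge\int_0^t\big(a_0(s)\wedge t-s\big)ds+\int_0^t\big(a_L(s)-a_0(s)\big)\wedge K\,ds .
\]
The first term equals $\sum_jY_j^2/2$, and the second has mean at least $tE[\Gamma_L\wedge K]$. Divide by $t$, let $t\to\infty$, and then let $K\to\infty$.
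\end{Proof}

The next lemma limits the update rate.

\begin{lemma}\label{lem:rate}
If the loss is at most $\varepsilon$ and some node has $d$ children, then $\limsup_tE[G(t)]/t\le1/\tau(d,\varepsilon)$, where
\[
\tau(d,\varepsilon)=c(1-\varepsilon)+\sigma\big(H(d)-H(\varepsilon d)\big).
\]
\end{lemma}
\begin{Proof}
Let $U_j$ be the number of these $d$ children that lack update $j$ at time $t$. Split the time that the node has spent transmitting each update into the first $c$ units and the rest. The first parts total at least $c\sum_{j\le G(t)}(1-U_j/d)$.

The process $\sum_j(H(d)-H(U_j))$ jumps by $1/U_j$ when a child receives update $j$. This happens with intensity at most $\lambda U_j$, and only during the second part of the transmission of $j$. Its mean is thus at most $\lambda$ times the mean total length of the second parts. Therefore,
\[
t\ge E\sum_{j\le G(t)}f(U_j),\qquad f(u)=c\left(1-\frac ud\right)+\sigma\big(H(d)-H(u)\big).
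\]
The function $f$ is convex and decreasing. Jensen's inequality gives $t\ge E[G(t)]f(\bar U)$ with $\bar U=E[\sum_jU_j]/E[G(t)]$. Each child has received every update held by an end node in its subtree, so $\limsup_t\bar U\le\varepsilon d$.
\end{Proof}

\begin{corollary}\label{cor:conv}
Under the conditions of Lemma~\ref{lem:rate}, an end node of depth $L$ has $\Delta_i\ge mL+\tau(d,\varepsilon)/2$. In particular, $\Delta_i\ge mL+h(d)/2$ under a lossless policy.
\end{corollary}
\begin{Proof}
The Cauchy--Schwarz and Jensen inequalities give $E\sum_jY_j^2\ge t^2/(E[G(t)]+1)$. Insert this into (\ref{eq:path}).
\end{Proof}

Finally, we relate depths to fan-outs by Kraft's argument. Let $\Lambda_i=\sum_\ell\ln n_\ell$. A walk from the source that picks children uniformly ends at $i$ with probability $e^{-\Lambda_i}$, so $\sum_ie^{-\Lambda_i}=1$. We call $i$ \emph{typical} if $\Lambda_i\ge\ln N-\ln\ln N$.

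\begin{lemma}\label{lem:kraft}
If $d$ is the largest fan-out and $\bar L$ is the average depth of the end nodes, then $\bar L\ln d\ge\ln N$. At most $N/\ln N$ end nodes are not typical. Uniformly over trees and typical end nodes,
\begin{align}
mL+\bar h/2\ge A-o(1). \label{eq:typ}
\end{align}
If a typical end node has $mL+\bar h/2\le(1+o(1))A$, then $L\sim L_0$ and $\bar h\sim A$.
\end{lemma}
\begin{Proof}
By Jensen's inequality, the average of the $\Lambda_i$ is at least $\ln N$, which gives the first claim. The second holds because $e^{-\Lambda_i}>(\ln N)/N$ for every node that is not typical. For the rest, use $\bar h\ge\Lambda_i/(\lambda L)$ and apply (\ref{eq:amgm}) with $\ln N-\ln\ln N$ in place of $\ln N$. This replacement changes $A$ and $L_0$ by $o(1)$.
\end{Proof}

\section{Minimum Age Under a Loss Constraint}
We match Corollary~\ref{cor:conv} with a multicast form of preemptive LGFS \cite{Bedewy19}. The source generates update $j$ at time $jT$. Every node transmits the freshest update that it holds and that one of its children lacks.

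\begin{lemma}\label{lem:lgfs}
Suppose that all end nodes have depth $L$, all fan-outs are at most $n$, and $T>\max\{h(n),cL\}$. Then this policy is lossless, and with $q=\Pr[\Gamma_L\ge T]$,
\begin{align}
\Delta_i\le\frac T2+\frac{mL}{1-q}. \label{eq:lgfs}
\end{align}
\end{lemma}
\begin{Proof}
Each transmitter is a work-conserving server, and the updates bring it i.i.d.~amounts of work with some mean $h\le h(n)<T$. Suppose that it almost surely receives $t/T-o(t)$ updates by time $t$. These are all but $o(t)$ of the first $t/T$ updates, so they bring work $ht/T+o(t)$. A busy period that starts at $s$ and contains $t$ then satisfies $t-s\le h(t-s)/T+o(t)$, so $s=t-o(t)$. Hence, its children also receive $t/T-o(t)$ updates by time $t$. Induction on the depth and bounded convergence show that the policy is lossless.

During $[jT,(j+1)T)$, update $j$ is the freshest in the network and never waits. It therefore reaches node $i$ at time $jT+S_j$ if $S_j<T$. For $s\in[(j-1)T,jT)$, let $J$ be the first index $k\ge j$ with $S_k<T$. Then $a_L(s)-jT\le\sum_{k=j}^J(S_k\wedge T)$. By Wald's identity, this sum has mean at most $mL/(1-q)$. Now apply (\ref{eq:area}).
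\end{Proof}

\begin{theorem}\label{thm:main}
Let $N\to\infty$ and $\varepsilon=\varepsilon_N\to0$, where $\varepsilon=0$ is allowed. Then
\begin{align}
\Delta^*(N,\varepsilon)=\min\{\Delta_{\rm star},\Delta_{\rm tree}\}+o(1),
\end{align}
where
\[
\Delta_{\rm star}=\frac c2+m+\frac{\ln(1/\varepsilon)}{2\lambda},\qquad
\Delta_{\rm tree}=\frac c2+\sqrt{\frac{2m\ln N}{\lambda}}+\frac\gamma{2\lambda}.
\]
In addition, $\Delta^*(N,0)\ge\Delta_{\rm tree}$ for every $N\ge2$.
\end{theorem}
\begin{Proof}
\emph{Achievability.} Take the $n$-ary tree of depth $L=\lceil L_0\rceil$ with $n=\lceil N^{1/L}\rceil$, and keep only the paths to $N$ of its leaves. Apply Lemma~\ref{lem:lgfs} with
\[
T=h(n)+\frac1L=c+\frac\gamma\lambda+\frac{\ln N}{\lambda L}+o(1).
\]
Since $T\sim2mL$, the probability $q$ is exponentially small in $L$. By (\ref{eq:amgm}), $\Delta_i\le\Delta_{\rm tree}+o(1)$.

Suppose next that $\Delta_{\rm star}\le\Delta_{\rm tree}$. Then $\ln(1/\varepsilon)=O(\sqrt{\ln N})$, so $\varepsilon N\to\infty$. Use a single hop with earliest $k$ stopping and $k=\lceil(1-\varepsilon)N\rceil$, which has loss at most $\varepsilon$. In terms of the order statistics of the link delays, \cite[Thm.~2]{Zhong17} gives its age as
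\[
\frac1k\sum_{r=1}^kE[X_{r:N}]+\frac{2N-k}{2k}E[X_{k:N}]+\frac{Var[X_{k:N}]}{2E[X_{k:N}]}.
\]
The first term is at most $m$, and the variance is at most $2\sigma^2$. Also,
\[
E[X_{k:N}]=c+\sigma\big(H(N)-H(N-k)\big)=c+\sigma\ln(1/\varepsilon)+o(1),
\]
and its coefficient is $\frac12+O(\varepsilon)$. The age is thus at most $\Delta_{\rm star}+o(1)$.

\emph{Converse.} Let $d$ be the largest fan-out. By Corollary~\ref{cor:conv} and Lemma~\ref{lem:kraft},
\begin{align}
\Delta\ge m\bar L+\tfrac12\tau(d,\varepsilon),\qquad\bar L\ln d\ge\ln N. \label{eq:conv}
\end{align}
For $\varepsilon=0$, the bound $H(d)\ge\ln d+\gamma$ and (\ref{eq:amgm}) give $\Delta\ge\Delta_{\rm tree}$. In general we may assume $\Delta=O(A)$. Then $\bar L=O(A)$ and $d\to\infty$. Passing to a subsequence, we may also assume that $\varepsilon d$ converges in $[0,\infty]$.
\begin{itemize}
\item If $\varepsilon d\to0$, then $\tau=c+\sigma(\ln d+\gamma)+o(1)$. By (\ref{eq:amgm}) and (\ref{eq:conv}),
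\begin{align}
\Delta\ge\Delta_{\rm tree}+m(\bar L-L_0)^2/\bar L-o(1). \label{eq:c1}
\end{align}
\item If $\varepsilon d\to\infty$, then $\tau=c+\sigma\ln(1/\varepsilon)+o(1)$, and
\begin{align}
\Delta\ge\Delta_{\rm star}+m(\bar L-1)-o(1). \label{eq:c2}
\end{align}
\item Otherwise, $\tau=\sigma\ln(1/\varepsilon)+O(1)=\sigma\ln d+O(1)$. Then $\ln d=O(A)$, so $\bar L\to\infty$ and $\Delta-\Delta_{\rm star}\to\infty$.
\end{itemize}
The claimed lower bound holds in each case.
\end{Proof}

The two branches meet at $\ln(1/\varepsilon)=\sqrt{8\lambda m\ln N}+\gamma-2\lambda m$. The optimal depth jumps at this point.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, consider designs with loss at most $\varepsilon$ and age $\Delta^*(N,\varepsilon)+o(1)$, and fix $\nu>0$. If $\Delta_{\rm star}\le\Delta_{\rm tree}-\nu$, then $\bar L\to1$. If $\Delta_{\rm star}\ge\Delta_{\rm tree}+\nu$, then $\bar L\sim\sqrt{\ln N/(2\lambda m)}$.
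\end{corollary}
\begin{Proof}
Under the first condition, only the case leading to (\ref{eq:c2}) can occur. Under the second, only the case leading to (\ref{eq:c1}) can occur.
\end{Proof}

The ability to resume affects at most the constant term. Suppose that an interrupted transmission must start afresh with new delays. Lemmas~\ref{lem:path} and \ref{lem:rate} are unchanged. Under LGFS, each arrival causes at most one interruption, which by memorylessness wastes at most $c$ units of time. Lemma~\ref{lem:lgfs} then holds with $h(n)+c$ in place of $h(n)$, and Theorem~\ref{thm:main} holds to within $c/2+o(1)$.

\section{In-Order Transmission}
LGFS needs unbounded buffers and reorders the updates. We call a lossless policy \emph{in-order} if no node transmits update $j+1$ before all of its children have received update $j$. Under such a policy, a fast update is held up by a slow predecessor. The following lemma, proved in Section~\ref{sec:app}, quantifies this effect.

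\begin{lemma}\label{lem:order}
Let $2\le\ell\le L$ and $\rho=\frac12\min_xE|\Gamma_{\ell-1}-x|$. Under any in-order policy,
\[
\Delta_i\ge mL+\frac{h_\ell}2+\rho-\sigma\sqrt{\frac{\rho(\ell+1)}{2h_\ell}}.
\]
\end{lemma}

For achievability we use \emph{back-pressure}. A relay starts listening to update $j$ only when all of its children have update $j-1$. Once it has $j$, it transmits $j$ until all of them have it. The source generates update $j$ at the first time, not earlier than $jT$, at which all of its children have $j-1$. Each relay stores only one update.

\begin{theorem}\label{thm:order}
As $N\to\infty$, the infimum of $\Delta$ over all trees and all in-order policies is $A+\Theta((\ln N)^{1/4})$. Back-pressure attains the upper bound.
\end{theorem}
\begin{Proof}
\emph{Converse.} By Lemma~\ref{lem:kraft}, it suffices to show $\Delta_i\ge A+\Omega(\sqrt{L_0})$ for typical $i$. We may assume $\Delta_i\le A+\sqrt{L_0}$. Let $h_{\max}=\max_\ell h_\ell$. Corollary~\ref{cor:conv} gives $\Delta_i\ge mL+h_{\max}/2$, so $L\sim L_0$ and $\bar h\sim h_{\max}\sim A$.

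Choose $\ell$ to maximize $h_\ell$ over the last $\lceil L/2\rceil$ hops. Then $h_{\max}+h_\ell\ge2\bar h$, and hence $h_\ell\sim A$. By the central limit theorem, $\rho=\Theta(\sqrt L)$. Averaging the bound above with Lemma~\ref{lem:order} gives
\[
\Delta_i\ge mL+\bar h/2+\rho/2-O(L^{1/4}),
\]
and (\ref{eq:typ}) completes the converse.

\emph{Achievability.} Take $L$, $n$ and the tree from the proof of Theorem~\ref{thm:main}. Put
\[
\theta=\lambda\Big(1-\frac1L\Big),\qquad T_0=\frac1\theta\ln\big(4ne^{2\lambda c}L^2\big),\qquad\beta=8\sigma\sqrt L,\qquad T=T_0+2\beta.
\]
Since $\ln n=O(L)$, we have $T_0=\sigma\ln n+O(\ln L)$. The time $r(v,j)$ at which $v$ obtains update $j$ satisfies
\[
r(v,j)=X_{v,j}+\max\Big\{r(\text{parent of }v,\,j),\ \max_{w\text{ child of }v}r(w,j-1)\Big\}.
\]
Here $r(\cdot,0)=0$. At the source, $X_{v_0,j}=0$ and the parent term is $jT$.

Unrolling the recursion expresses $r(v_L,j)$ as a maximum over walks that start at $(v_L,j)$. A walk either moves up to the parent and keeps its index, or moves down to a child and lowers its index by one. Indices stay positive. A walk with $K$ down steps ends at $(v_0,j-K)$, and its value is $(j-K)T$ plus the delays of the states it visits. No state is visited twice.

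Suppose that the walk first reaches $v_\ell$ with index $j_\ell$. It then makes a possibly empty loop inside the subtree of $v_\ell$, with $k_\ell$ down steps, before it moves to $v_{\ell-1}$ or, if $\ell=0$, ends. Thus, $j_L=j$, $j_{\ell-1}=j_\ell-k_\ell$ and $K=\sum_\ell k_\ell$. Let $M(v,u,k)$ be the largest total delay of a loop from $(v,u)$ to $(v,u-k)$ inside the subtree of $v$, excluding its initial state. Set it to $-\infty$ if there is no such loop. Then $r(v_L,j)-jT-mL\le Q_1+Q_2$, where, with maxima over the feasible $(k_0,\dots,k_L)$,
\[
Q_1=\max\sum_{\ell=0}^L\big[M(v_\ell,j_\ell,k_\ell)-k_\ell(T_0+\beta)\big],\qquad
Q_2=\max\Big[\sum_{\ell=1}^L(X_{\ell,j_\ell}-m)-K\beta\Big].
\]

There are at most $(4n)^k$ loops with $k$ down steps from a given state, and each contains at most $2k$ independent delays. Since $E[e^{\theta X}]\le e^{\lambda c}L$, we get $E[e^{\theta M(v,u,k)}]\le e^{\theta kT_0}$. For fixed $(k_\ell)$, the loops use disjoint ranges of update indices and are independent. Bounding the maximum by a sum,
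\[
E[e^{\theta Q_1}]\le(1-e^{-\theta\beta})^{-(L+1)}=1+o(1),
\]
so $E[Q_1]\le o(1)$.

For $Q_2$, let $R_u$ be the largest sum of $X_{\ell,u}-m$ over a possibly empty interval of hops. The $R_u$ are i.i.d., and Doob's inequality gives $E[R_u^2]\le16\sigma^2L=\beta^2/4$. The hops with $j_\ell=u$ form an interval, so
\[
Q_2\le R_j+\max_{0\le K<j}\sum_{k=1}^K(R_{j-k}-\beta).
\]
Kingman's bound \cite{Kingman62} states that a random walk with step mean $-\mu<0$ and step variance $V$ has expected supremum at most $V/(2\mu)$. Hence, $E[Q_2]\le\beta/2+\beta/4$.

For large $N$, we conclude that $0\le E[r(v_L,j)-jT]\le mL+\beta$ for all $j$. Since $r(v_L,j)\ge jT$ and $G(t)\le t/T$, Markov's inequality shows that the policy is lossless. Finally, $a_L(s)\le r(v_L,j)$ for $s<jT$. By (\ref{eq:area}) and (\ref{eq:amgm}), $\Delta_i\le T/2+mL+\beta=A+O(\sqrt L)$.
\end{Proof}

\section{Wait-for-All with Blocking Relays}
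We now take the protocol of \cite{Buyukates19} with every stopping threshold equal to the fan-out, and run it on an arbitrary tree. The source generates a new update as soon as all of its children have the previous one. An idle relay accepts an arriving update and transmits it until all of its children have it. A busy relay drops the arrival. We impose no loss constraint in this section, so Lemma~\ref{lem:rate} is not available.

On a fixed path, $g_{j+1}=g_j+W_{1,j}$. Unless it is dropped earlier, update $j$ reaches $v_{\ell-1}$ at time $t_{\ell,j}=g_j+\sum_{k<\ell}X_{k,j}$. Extend the delays to all integers $j$. For $r\ge1$, we say that update $j-r$ \emph{threatens} update $j$ if
\begin{align}
t_{\ell,j-r}+W_{\ell,j-r}\ge t_{\ell,j}\quad\text{for some }2\le\ell\le L. \label{eq:threat}
\end{align}
An update is \emph{clear} if no update threatens it. A clear update is accepted at every hop. Since updates do not overtake one another, the fate of its successors does not depend on its predecessors.

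An update is clear with positive probability. Indeed, $\sup_{r,\ell}(t_{\ell,j-r}+W_{\ell,j-r}-g_j)$ is almost surely finite and is independent of the unbounded delay $X_{1,j}$. From the first clear update on, the path therefore agrees with a stationary ergodic system, and long-run averages exist. Let $1/T_\ell$ be the rate of updates accepted at hop $\ell$. Acceptance at a hop does not depend on the update's own delays in that hop or later ones. Hence, $h_\ell\le T_\ell$ and $T_1\le\dots\le T_L<\infty$.

\begin{lemma}\label{lem:bottle}
Under this protocol, for every hop $p$ and every $\eta\in(0,1)$,
\[
\Delta_i\ge(1-\eta)^2\left(mL+\frac{T_p}2\right)-\sigma\sqrt{2p\ln(1/\eta)}.
\]
\end{lemma}
\begin{Proof}
Let $b(s)$ be the first time at which $v_{p-1}$ starts transmitting an update generated after $s$. Put $x=\big((p-1)m-\sigma\sqrt{2p\ln(1/\eta)}\big)^+$. We have $E[e^{-\theta(X-m)}]\le e^{\theta^2\sigma^2/2}$ for $\theta\ge0$. Lemma~\ref{lem:path} and Chernoff's bound thus give $\Pr[b(s)-s<x]\le\eta$.

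For $y\ge0$, it follows that $\Pr[b(s)-s\le x+y]$ is at most $\eta$ plus the mean number of acceptances at hop $p$ in $[s+x,s+x+y]$. The long-run average of this bound over $s$ is $\eta+y/T_p$. For $K\ge x+T_p$, the long-run average of $E[(b(s)-s)\wedge K]$ is therefore at least $(1-\eta)x+(1-\eta)^2T_p/2$.

By Lemma~\ref{lem:path}, $a_L(s)-b(s)$ is stochastically at least $\Gamma_{L-p+1}$. By (\ref{eq:area}), the age integral up to $t+2K$ is at least $\int_0^t[(b(s)-s)\wedge K+(a_L(s)-b(s))\wedge K]\,ds$. Letting $t\to\infty$ and then $K\to\infty$ proves the lemma.
\end{Proof}

\begin{theorem}\label{thm:block}
Under wait-for-all with blocking relays, as $N\to\infty$, the infimum of $\Delta$ over all trees is
\begin{align}
\sqrt{\frac{2m\ln N}\lambda}+\frac{1+o(1)}{3\lambda}\left(\frac{\ln N}{2\lambda m}\right)^{1/4}\sqrt{\ln\ln N}. \label{eq:block}
\end{align}
In contrast, complete $n$-ary trees with $N=n^L$ end nodes have $\Delta\ge(\sqrt2-o(1))A$, uniformly in $n$ and $L$.
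\end{theorem}
\begin{Proof}
Put $\omega=\sigma\sqrt{2L_0\ln L_0}$, so that (\ref{eq:block}) reads $A+(\frac13+o(1))\omega$. Let $Z_k$ denote a random walk whose steps are differences of two independent link delays. The steps are symmetric, with variance $2\sigma^2$ and moment generating function $(1-\theta^2\sigma^2)^{-1}$.

\emph{Converse.} Suppose that $\Delta_i\le2A$, and take $\eta=1/L_0$ in Lemma~\ref{lem:bottle}. The choice $p=L$ shows that $mL+T_L/2=O(L_0)$. Therefore, for every $p$,
\begin{align}
\Delta_i\ge mL+T_p/2-\omega\sqrt{p/L_0}-O(1). \label{eq:bp}
\end{align}
By Lemma~\ref{lem:kraft}, it suffices to treat a typical node with $\Delta_i\le A+\omega$. Since $T_L\ge\bar h$, that lemma and (\ref{eq:bp}) with $p=L$ give $L\sim L_0$, $\bar h\sim A$ and $T_L-\bar h=O(\omega)$.

The numbers $T_L-h_\ell$ are nonnegative, so some hop $p\le L/\ln L$ has $T_L-h_p=O(\omega\ln L)$. Among the updates accepted at hop $p$, the fraction dropped later is
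\begin{align}
1-\frac{T_p}{T_L}\le\frac{T_L-h_p}{T_L}=O\big(L^{-1/2}(\ln L)^{3/2}\big). \label{eq:few}
\end{align}
We show that so few drops force the later fan-outs to be small.

Renumber the updates accepted at hop $p$ consecutively. The idle time of $v_{p-1}$ between two of them has long-run mean $T_p-h_p$. By Markov's inequality, it is at most $T_p-h_p+\sqrt L$ for a fraction $\Omega((\ln L)^{-3/2})$ of the pairs $(j,j+1)$. Discard the pairs with $W_{p,j}>h_p+\sqrt L$ or $X_{p,j+1}>\sqrt L$, which by (\ref{eq:W}) form a fraction $e^{-\Omega(\sqrt L)}$. The remaining pairs reach $v_p$ at most $T_p+3\sqrt L$ apart, and their selection is independent of all delays after hop $p$.

Fix $\ell>p$. At least one member of such a pair is dropped if $W_{\ell,j}>h_\ell-\sqrt L$ and
\[
\sum_{p<k<\ell}(X_{k,j}-X_{k,j+1})\ge y_\ell:=T_p-h_\ell+4\sqrt L.
\]
These two events are independent, and the first has probability $1-o(1)$. Each update belongs to two pairs. The law of large numbers and (\ref{eq:few}) now give, uniformly in $\ell$,
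\[
\Pr[Z_{\ell-p-1}\ge y_\ell]=O\big(L^{-1/2}(\ln L)^3\big).
\]
By symmetry, $y_\ell>0$. For fixed $\nu\in(0,1)$, the moderate deviation theorem \cite[Thm.~3.7.1]{Dembo98} gives, uniformly in $\nu L\le k\le L$,
\[
\Pr\big[Z_k\ge(1-\nu)\sigma\sqrt{2k\ln L}\big]=L^{-(1-\nu)^2/2+o(1)}.
\]
Hence, for large $N$, $y_\ell\ge(1-\nu)\sigma\sqrt{2(\ell-p-1)\ln L}$ whenever $\ell-p-1\ge\nu L$. For $\ell\le p$ we have $T_p\ge h_\ell$. Averaging over $\ell$ and letting $\nu\to0$ yields $T_p-\bar h\ge(\frac23-o(1))\omega$. Since $p=o(L)$, (\ref{eq:bp}) and (\ref{eq:typ}) give $\Delta_i\ge A+(\frac13-o(1))\omega$.

\emph{Achievability.} Let $L=\lceil L_0\rceil$ and $\kappa=\lceil L/(\ln L)^{1/4}\rceil$. Put $\delta_1=0$ and
\[
\delta_\ell=\sigma\sqrt{2(\ell+\kappa)\ln L}+3\sqrt L,\qquad2\le\ell\le L.
\]
Their average is $\bar\delta=(\frac23+o(1))\omega$. Give every transmitter of hop $\ell$ the fan-out
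\begin{align}
n_\ell=\big\lceil N^{1/L}e^{\lambda(\bar\delta-\delta_\ell)}\big\rceil .
\end{align}
Then $h_1=\ln N/(\lambda L)+\bar\delta+O(1)\sim2mL$ and $h_1-h_\ell=\delta_\ell+o(1)$. This tree has at least $N$ leaves. Prune it to $N$ leaves while keeping all children of the source. Pruning only removes threats, so we may estimate them in the full tree.

Let $q_r$ be the probability that $j-r$ threatens $j$. For $r=1$, the inequality in (\ref{eq:threat}) reads $Z_{\ell-1}\ge W_{1,j-1}-W_{\ell,j-1}$. Outside an event of probability $e^{-\Omega(\sqrt L)}$, every $W_{\ell,j-1}$ is within $\sqrt L$ of its mean. A threat at a hop $\ell\in((k-1)\kappa,k\kappa]$ then requires
\[
\max_{u\le k\kappa}Z_u\ge\sigma\sqrt{2k\kappa\ln L}.
\]
Doob's inequality for $e^{\theta Z_u}$, with $\theta\sigma=\sqrt{\ln L/(2k\kappa)}$, bounds the probability of this by $O(L^{-1/2})$. Summing over $k$ gives $q_1=O(L^{-1/2}(\ln L)^{1/4})$.

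For $r\ge2$, a threat at hop $\ell$ requires
\[
Z_{\ell-1}+(W_{\ell,j-r}-h_\ell)+\sum_{u=j-r}^{j-1}(h_1-W_{1,u})\ge rh_1-h_\ell\ge r\sigma L/2 .
\]
One of the three terms must be at least $r\sigma L/6$. Chernoff's bound with $\theta=\lambda/24$ and (\ref{eq:W}) give $q_r\le3Le^{-rL/288}$. Thus, $q:=\sum_rq_r=O(L^{-1/2}(\ln L)^{1/4})$.

Let $j+J$ be the first clear update with index at least $j$. Then $\Pr[J\ge1]\le q$. If $J\ge u^2$, each of $j,j+u,\dots,j+(u-1)u$ is threatened. Threats to these updates from distances less than $u$ involve disjoint sets of delays. For $u\ge2$, this gives $\Pr[J\ge u^2]\le q^u+u\sum_{r\ge u}q_r$. Consequently,
\begin{align}
\sum_{k\ge1}\Pr[J\ge k]=O\big(L^{-1/2}(\ln L)^{1/4}\big),\qquad\sum_{k\ge1}\sqrt{\Pr[J\ge k]}=O(1). \label{eq:runs}
\end{align}
Write $Y=W_{1,j-1}$ and $\xi_k=Y(W_{1,j+k-1}+S_{j+k})$. Since update $j+J$ is delivered,
\[
\int_{g_{j-1}}^{g_j}(a_L(s)-s)\,ds\le F_j:=\frac{Y^2}2+YS_j+\sum_{k\ge1}\xi_k\mathbf 1\{J\ge k\}.
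\]
Each $\xi_k$ has mean $O(L^2)$ and variance $O(L^3)$, and
\[
E[\xi_k\mathbf 1\{J\ge k\}]\le E[\xi_k]\Pr[J\ge k]+\sqrt{Var[\xi_k]\Pr[J\ge k]}.
\]
By (\ref{eq:runs}), $E[F_j]\le h_1^2/2+h_1mL+O(L^{3/2}(\ln L)^{1/4})$.

The $F_j$ are stationary and square integrable. For fixed $\nu>0$ and $j>(1+\nu)t/h_1$, the probability $\Pr[g_{j-1}\le t]$ is exponentially small in $j$. By Cauchy--Schwarz, these indices contribute $o(1)$ to the mean of (\ref{eq:area}) as $t\to\infty$. Therefore,
\[
\Delta_i\le E[F_j]/h_1\le mL+h_1/2+o(\omega)=A+\big(\tfrac13+o(1)\big)\omega .
\]

\emph{Regular trees.} We may assume $\Delta_i\le2A$. Then (\ref{eq:bp}) holds, and $\ln N/(\lambda L)\le h(n)\le T_L=O(L_0)$ forces $L\to\infty$. Updates $j-1$ and $j$ are both delivered only if $Z_{\ell-1}\le W_{1,j-1}-W_{\ell,j-1}$ for all $2\le\ell\le L$. By (\ref{eq:W}), all the right-hand sides are at most $L^{1/4}$ with probability $1-o(1)$. By Donsker's theorem, $\Pr[\max_{k<L}Z_k\le L^{1/4}]\to0$.

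Thus, at most a fraction $\frac12+o(1)$ of the updates is delivered, and $T_L\ge(2-o(1))h(n)$. From (\ref{eq:bp}),
\[
\Delta_i\ge(1-o(1))\Big(mL+\frac{\ln N}{\lambda L}\Big)-o(A)\ge(\sqrt2-o(1))A .
\]
\end{Proof}

In a regular tree, the source and the relays have the same mean busy time, and the accumulated jitter makes nearly every pair of consecutive updates conflict. Shrinking the fan-outs leaves room for this jitter. Comparing Theorems~\ref{thm:order} and \ref{thm:block} also shows that, for large $N$ and with the best tree for each scheme, making an update wait at a busy relay gives a lower age than dropping it.

\section{Numerical Results}
Table~\ref{tab} evaluates our non-asymptotic bounds for lossless delivery with $(\lambda,c)=(1,1)$. The single-hop bound is $m+h(N)/2$ from Corollary~\ref{cor:conv}, and the bound for all trees is $\Delta_{\rm tree}$. The achievable value is (\ref{eq:lgfs}) as $T\downarrow h(n)$, rounded up. In these examples, two or three hops come within $2\%$ of the best possible age.

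\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$N$ & lower bound, one hop & lower bound, all trees & achievable & $(L,n)$\\ \hline
$10^6$ & $9.69$ & $8.22$ & $8.29$ & $(2,1000)$\\ \hline
$10^9$ & $13.15$ & $9.89$ & $9.98$ & $(2,31623)$\\ \hline
$10^{12}$ & $16.60$ & $11.30$ & $11.50$ & $(3,10000)$\\ \hline
\end{tabular}
\caption{Bounds on the average age of lossless multicast.}
\label{tab}
\end{table}

\section{Appendix: Proof of Lemma~\ref{lem:order}}\label{sec:app}
Write $h=h_\ell$. In this section, asymptotic notation refers to $t\to\infty$ on a fixed tree. We may assume $\Delta_i\le mL+h/2+\rho$. Lemmas~\ref{lem:path} and \ref{lem:rate} then give $E\sum_jY_j^2\le(h+2\rho)t+o(t)$ and $E[G(t)]\le t/h+o(t)$. Since $\sum_jY_j=t$,
\begin{align}
E\sum_j(Y_j-h)^2\le2\rho t+o(t). \label{eq:reg}
\end{align}
In particular, $E[Y_1]=o(t)$. From now on, sums run over $2\le j\le G(t)+1$, that is, over the $j\ge2$ with $g_{j-1}\le t$. By causality, this event is independent of the delays of updates $j-1$ and $j$.

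Let $P_j=\sum_{k<\ell}X_{k,j}$ and $B_j=P_{j-1}+W_{\ell,j-1}-(\ell-1)m$. Then $B_j$ has mean $h$ and variance at most $(\ell+1)\sigma^2$. Hop $\ell$ cannot start update $j$ before $g_j+P_j$, nor before $g_{j-1}+P_{j-1}+W_{\ell,j-1}$. Hence, neither update $j$ nor any later update reaches the end node before $g_j\wedge t+D_j$, where
\[
D_j=S_j+\big(B_j-Y_j+(\ell-1)m-P_j\big)^+.
\]
The delays of update $j$ are independent of $(g_{j-1},g_j,B_j)$. Using $y^+=(y+|y|)/2$ and the definition of $\rho$,
\begin{align}
E[D_j\mid g_{j-1},g_j,B_j]\ge mL+\frac{B_j-Y_j}2+\rho. \label{eq:D}
\end{align}
By (\ref{eq:area}),
\[
\int_0^{t+\sqrt t}\Delta_i(x)\,dx\ge\sum_j\Big[\frac{Y_j^2}2+Y_j(D_j\wedge\sqrt t)\Big].
\]
We have $Y_j\le t$ and $D_j\le S_j+P_{j-1}+W_{\ell,j-1}$, and the latter has an exponential tail. Removing the cutoff $\sqrt t$ thus changes the mean of the right-hand side by at most $tE[G(t)]e^{-\Omega(\sqrt t)}=o(1)$. When we insert (\ref{eq:D}), the terms $Y_j^2/2$ cancel, and
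\[
E\int_0^{t+\sqrt t}\Delta_i(x)\,dx\ge\Big(mL+\frac h2+\rho\Big)t+\frac12E\sum_jY_j(B_j-h)-o(t).
\]
Wald's identity gives $E\sum_j(B_j-h)=0$ and $E\sum_j(B_j-h)^2\le(\ell+1)\sigma^2E[G(t)]$. By Cauchy--Schwarz and (\ref{eq:reg}),
\[
\Big|E\sum_jY_j(B_j-h)\Big|=\Big|E\sum_j(Y_j-h)(B_j-h)\Big|\le\sigma t\sqrt{\frac{2\rho(\ell+1)}h}+o(t).
\]
Dividing by $t$ and letting $t\to\infty$ proves the lemma. \hfill$\blacksquare$

\section{Conclusions}
We treated the multicast tree as a design variable, for uncoded updates and i.i.d.~shifted exponential link delays. For large $N$ and small loss, one of two designs is optimal up to $o(1)$: a single hop with earliest $k$ stopping, or a lossless tree with about $\sqrt{\ln N/(2\lambda m)}$ hops and age $\sqrt{2m\ln N/\lambda}+O(1)$. In-order transmission and wait-for-all with blocking relays both reach the same leading term as the lossless tree, with penalties of order $(\ln N)^{1/4}$ and $(\ln N)^{1/4}\sqrt{\ln\ln N}$, respectively. We determined the constant in the second penalty. The constant in the first remains open.

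\end{document}
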